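\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{C_{\rm P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rr}{\mathsf r}

\title{\bf On the price of stability for adaptive posterior contraction in the white noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
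\maketitle

\begin{abstract}
The Poincar\'e constant of a posterior distribution bounds its sensitivity to the data and gives the relaxation time of the associated Langevin diffusion. We determine how fast a posterior can contract over Besov balls, in Sobolev loss, when this constant is constrained. The lower bounds hold for arbitrary priors and are attained, up to logarithms, by explicit ones. An adaptive posterior that is minimax in $L^2$ over $B^\beta_{11}$, $\beta\ge3d/4$, needs relaxation time $n^{d/(2\beta+d)}$, up to factors $n^{o(1)}$, and this is enough. If the relaxation time is polylogarithmic, exactly $d/4$ derivatives are lost. Over Sobolev balls adaptation costs only logarithms in $L^2$, but for derivatives of order $s$ the best stable adaptive rate is $n^{-(\beta-s)/(2\beta+s+d)}$. For known smoothness we also find the best rates among all posteriors that are Lipschitz in the data in Wasserstein distance. The upper bounds rest on a Poincar\'e inequality, valid for all data, for a hierarchical posterior that is not log-concave.
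\end{abstract}

\section{Introduction}

A posterior distribution on a function space is commonly asked to be both accurate and stable. Accuracy means that it contracts around the ground truth at the minimax rate, ideally without knowledge of the smoothness, and in norms strong enough to control derivatives. Stability means that it depends continuously on the data \cite{S10} and that local dynamics explore it quickly. Both forms of stability are governed by the Poincar\'e constant of the posterior \cite{DM23,BGL14}.

In the white noise model, log-concave priors such as Gaussian and Besov-Laplace series are automatically stable. The priors known to adapt over spatially inhomogeneous classes are hierarchical or heavy-tailed, and have no such guarantee. We ask whether some prior has both properties and, if not, how much of one has to be given up for the other.

\subsection{Existing literature and motivation}

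Dolera, Favaro and Giordano \cite{DFG24} used stability to prove accuracy. Following \cite{DFM24}, they bounded the Poincar\'e constants of Besov-Laplace posteriors, deduced Lipschitz continuity in the data in Wasserstein distance, and obtained contraction rates in the Sobolev norms $H^s$. Their first version asserted that the smoothness-matching prior is minimax over $B^\beta_{11}$ for all $s<\beta-d/2$. The argument needs $l^{1/2+\beta/d}f_{0,l}$ to be bounded, which can fail in $B^\beta_{11}$. Their revised version gives the sharp answer: rescaled Besov-Laplace priors can attain the minimax rate when $\beta>d+3s$, and are polynomially suboptimal below this threshold. Section 4.1 of the first version raises the problem of adaptive derivative estimation with hierarchical priors, to which their product analysis does not apply. The method is extended to Gaussian priors in exponential families in \cite{DFG26}.

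Rates for Besov priors originate in \cite{ADH21}. Adaptive contraction is known for hierarchical Besov priors \cite{G23,AS24}, heavy-tailed priors \cite{AC24,ACE25}, spike-and-slab priors \cite{HRS15} and block priors \cite{GZ16}. Lower bounds are known for particular families, such as Gaussian priors over Besov balls \cite{AW24} and the Laplace prior for sparse vectors \cite{CSV15}. On the computational side, \cite{NW24} gives polynomial-time guarantees for Langevin algorithms under Gaussian priors, while \cite{YWJ16,BMNW23} exhibit particular posteriors that concentrate but mix slowly. These results leave open the possibility that a better prior removes every conflict between accuracy and stability.

\subsection{Our contributions}

We normalise the posterior Poincar\'e constant so that it equals one for a flat prior, and call it the relaxation time. Theorem \ref{thm:main} gives, for each $\kappa\ge0$, the exact exponent of the best $H^s$-risk over a Besov ball among all adaptive priors with relaxation time at most $n^\kappa$. The lower bound assumes no independence, shape or tail condition on the prior, and uses the constraint only at typical data. The upper bound is attained on all Besov balls at once by one hierarchical prior, whose Poincar\'e inequality holds for all data.

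Take for example the space $B^1_{11}$ in dimension one, with $L^2$-loss. The minimax rate is $n^{-1/3}$ and the linear minimax rate is $n^{-1/4}$ \cite{DJ98}. The best rate for an adaptive posterior with relaxation time $n^\kappa$ is
\begin{equation}\label{eq:example}
n^{-(3+\kappa)/10},\qquad 0\le\kappa\le1/3 .
\end{equation}
For derivatives, a polynomial price appears even over Sobolev balls (Corollary \ref{cor}). It becomes super-polynomial if the posterior is required to have very light tails in $H^s$ (Proposition \ref{prop:super}).

Theorem \ref{thm:known} treats known smoothness, under either a Poincar\'e or a Wasserstein-Lipschitz constraint. Over $B^\beta_{11}$, the minimax exponent is compatible with bounded relaxation time if and only if $\beta\ge 3d/4+5s/2$. It is compatible with a bounded Lipschitz constant if and only if $\beta\ge 2d/3+7s/3$. The threshold $d+3s$ of \cite{DFG24} can therefore be lowered while keeping stability, but no prior removes it.

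These losses come from Bayes' formula. Soft thresholding is $1$-Lipschitz in the data and is adaptively minimax up to logarithms \cite{DJKP95}.

\subsection{Organisation of the paper}

Section \ref{sec:setup} defines the model and the notions of stability and adaptation. Section \ref{sec:main} constructs the priors and states the results. Section \ref{sec:disc} discusses their scope, and Section \ref{sec:proofs} contains the proofs.

\section{On posterior stability in the white noise model}\label{sec:setup}

\subsection{Preliminaries and notation}

We identify $f\in L^2([0,1]^d)$ with its coefficients $(f_l)_{l\ge1}$ in an orthonormal wavelet basis, and set
\[
\|f\|_{B^\beta_p}^p=\sum_l l^{p(\beta/d+1/2)-1}|f_l|^p,\qquad \|f\|_{H^s}^2=\sum_l l^{2s/d}f_l^2 .
\]
We use these sequence norms for all smoothness indices. Up to the regularity of the basis, they are equivalent to the norms of $B^\beta_{pp}$ and $H^s$ \cite[Section 4.3]{GN16}. Fix $s\ge0$ and put
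\[
\sigma=s/d,\qquad \beta'=\beta-d(1/p-1/2),\qquad \bar\beta=(\beta+\beta')/2 .
\]
The pair $(\beta,p)$ is \emph{admissible} if $1\le p\le2$ and $\beta'>s$. We write $\Bc$ for the unit ball of $B^\beta_p$.

For $N$ a power of two, the block $I_N$ is $\{N,\dots,2N-1\}$. We write $|\cdot|$ for the Euclidean norm, $\theta_I$ for the restriction of $\theta$ to $I$, and $\mu(\phi)=\int\phi\,d\mu$. Random variables $Y_n$ are \emph{negligible} if $n^cY_n\to0$ in probability for every $c$.

A \emph{test function} is a bounded $C^1$ function of finitely many coordinates, with bounded gradient. The Poincar\'e constant $\CP(\mu)$ is the least $C\in[0,\infty]$ such that $\Var_\mu\phi\le C\mu(|\nabla\phi|^2)$ for all test functions. We use two standard facts \cite[Chapter 4]{BGL14}. The constant of a product measure is the largest constant of its factors. A density $e^{-V}$ on $\R$, with $V(t)-ut^2/2$ convex, has constant at most $1/u$.

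\subsection{The model, priors and posteriors}

Under $P_{f_0}$ we observe $X_l=f_{0,l}+n^{-1/2}Z_l$, $l\ge1$, with independent standard normal $Z_l$. A prior $\Pi_n$ is any Borel probability measure on $L^2$, and may depend on $n$. We measure accuracy by the quantity bounded in \cite{DFG24}, the mean squared Wasserstein distance in $H^s$ from the posterior to the point mass at $f_0$:
\[
\Rc_n(f_0)^2=E_{f_0}\int\|f-f_0\|_{H^s}^2\,\Pi_n(df|X),\qquad \Rc_n(\Bc)=\sup_{f_0\in\Bc}\Rc_n(f_0).
\]
By Markov's inequality this is a contraction rate. Up to logarithms, the minimax rate over $\Bc$ is \cite{DJKP95}
\[
\eps_n^*=n^{-(\beta-s)/(2\beta+d)}\vee n^{-(\beta'-s)/(2\beta')}.
\]

We mostly work with $\theta=\sqrt nf$ and $x=\sqrt nX$, and write $\mu_x$ for the posterior of $\theta$. For finitely supported $\xi$, Bayes' formula gives
\begin{equation}\label{eq:tilt}
\mu_{x+\xi}(d\theta)\propto e^{\langle\xi,\theta\rangle}\mu_x(d\theta).
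\end{equation}
Let $\rho_N=\sqrt n\,N^{-\beta'/d}$. Every $\theta\in\sqrt n\Bc$ has $\|\theta_{I_N}\|_{\ell^p}\le\rho_N$. Conversely, a vector supported on $I_N$ with $\ell^p$-norm at most $2^{-\beta'/d}\rho_N$ belongs to $\sqrt n\Bc$. Note that
\begin{equation}\label{eq:minimax}
n(\eps_n^*)^2=\max_{N\ge1}N^{2\sigma}\min\{N,\rho_N^p,\rho_N^2\},
\end{equation}
where $N$ is real. Indeed, the maximum is attained either at $N_*=n^{d/(2\beta+d)}$, where $\rho_N^p=N$, or where $\rho_N=1$.

\subsection{Stability and adaptation}

The \emph{relaxation time} is
\[
\Tc_n=\CP(\mu_x)=n\,\CP(\Pi_n(\cdot|X)).
\]
For a smooth finite-dimensional posterior, it is the inverse spectral gap of the Langevin diffusion in the Fisher metric of the model. Gaussian and Besov-Laplace series priors have $\Tc_n\le1$.

A sequence of priors is \emph{$\kappa$-stable on $\Bc$} if
\[
\sup_{f_0\in\Bc}P_{f_0}(\Tc_n>n^{\kappa+\gamma})\to0\qquad\text{for every }\gamma>0 .
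\]
It is \emph{$\kappa$-Lipschitz} if there are numbers $K_n\le n^{\kappa+o(1)}$ such that, almost surely, $\Wc_2(\mu_{x+\xi},\mu_{x+\xi'})\le K_n|\xi-\xi'|$ for all finitely supported $\xi,\xi'$. Here $\Wc_2$ is the quadratic Wasserstein distance over $\ell^2$.

A sequence of priors is \emph{adaptive} if it satisfies two conditions at the single point $f_0=0$:
\begin{itemize}
\item[(A1)] $\Rc_n(0)\le n^{-1/2+o(1)}$;
\item[(A2)] for every $\gamma>0$, $\Pi_n(\|f\|_{L^2}>n^{-1/2+\gamma}|X)$ is negligible under $P_0$.
\end{itemize}
Since $0$ lies in every Besov ball, (A1) holds whenever $\Rc_n(\Bc)\le n^{o(1)}\eps_n^*$ for all large $\beta$. Condition (A2) follows from adaptive $L^2$-contraction in the usual form of the testing theory, where the remaining posterior mass is $O_P(e^{-cn\eps_n^2})$ \cite[Section 7.3]{GN16}. For $0$-stable priors (A2) follows from (A1), because a Poincar\'e inequality implies exponential concentration of the norm \cite[Section 4.4]{BGL14}.

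\section{Main results}\label{sec:main}

\subsection{Hierarchical flat-top Laplace priors}\label{sec:prior}

Let $M$ be large and $m=\log M$. Given an integer $N\le M$ and numbers $L\in[1,M]$ and $\lambda\in[m^2,M]$, put
\[
b=100m/\lambda,\qquad Q=N\vee\sqrt N\lambda^2,\qquad F(t)=Q\log(1+Qt^2).
\]
Define probability measures on $\R$ and on $[0,\bar\tau]$, where $\bar\tau=\sqrt{M-1}$, by
\begin{align}
\pi(d\eta)&\propto\delta_0(d\eta)+\frac bL\,e^{-\lambda(|\eta|-b)_+}\,d\eta,\label{eq:pi}\\
\varpi(d\tau)&\propto\delta_0(d\tau)+\frac N{L\sqrt Q}(1+\tau^2)^{N/2}\exp\Big(-\int_0^\tau tF(t)\,dt\Big)d\tau.\label{eq:hyper}
\end{align}
The \emph{block prior} on $\R^N$ is the law of $\eta+\tau\zeta$, where $\eta\sim\pi^{\otimes N}$, $\tau\sim\varpi$ and the standard Gaussian vector $\zeta$ are independent. The component $\eta$ detects single coefficients larger than $\lambda$. The component $\tau\zeta$ detects blocks of energy larger than $Q$. The atoms can be smoothed out (Remark \ref{rem:smooth}).

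For $\kappa\ge0$ and real $N\ge1$, let
\[
\lambda_N=1\vee\big(N^{1+2\sigma}n^{-\kappa}\big)^{1/4},\qquad Q_N=N\vee\sqrt N\lambda_N^2 .
\]
For large $n$, take $M=n^{\log n}$ and define the prior $\Pi_n^{s,\kappa}$ as follows. The blocks $\theta_{I_N}$ with $N^{1+2\sigma}\le M$ are independent, and follow the block prior with $L=n^\kappa$ and $\lambda=m^2\lambda_N$. All other coefficients are zero. This prior does not depend on $\beta$ or $p$.

\subsection{Adaptive contraction rates under a stability constraint}

Define $\eps_n(\kappa)$, which is a power of $n$, by
\begin{equation}\label{eq:frontier}
n\,\eps_n(\kappa)^2=\max_{N\ge1}N^{2\sigma}\min\big\{Q_N,\ \rho_N^p\lambda_N^{2-p},\ \rho_N^2\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $s\ge0$ and $\kappa\ge0$.
\begin{itemize}
\item[(a)] Let $(\beta,p)$ be admissible. Every adaptive sequence of priors that is $\kappa$-stable on $\Bc$ satisfies $\Rc_n(\Bc)\ge n^{-o(1)}\eps_n(\kappa)$.
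\item[(b)] The priors $\Pi_n^{s,\kappa}$ are adaptive, and $\Tc_n\lesssim n^\kappa(\log n)^6$ for all data. For every admissible $(\beta,p)$ they satisfy $\Rc_n(\Bc)\lesssim(\log n)^9\eps_n(\kappa)$.
\end{itemize}
\end{theorem}

Part (a) is proved in Section \ref{sec:lower}. Part (b) follows from Lemmas \ref{lem:poincare} and \ref{lem:risk}, as shown in Section \ref{sec:upper}.

The quantities in \eqref{eq:frontier} have a simple meaning. By (A1), a typical coordinate of $I_N$ has posterior second moment at most about $N^{-1-2\sigma}$ when there is no signal. Adding a coefficient much smaller than $\lambda_N$ then either leaves the posterior near zero or creates a bottleneck. A hierarchical prior might hope to detect many such coefficients jointly. We show that it cannot do so stably until their total energy reaches $Q_N$. The rate \eqref{eq:frontier} is the size of the largest element of $\Bc$, supported on one block, that stays below both thresholds.

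\begin{corollary}\label{cor}
Let $(\beta,p)$ be admissible.
\begin{itemize}
\item[(i)] $\eps_n(0)=n^{-(\bar\beta-s)/(2\bar\beta+s+d)}\vee n^{-(\beta'-s)/(2\beta'+s+d/2)}$.
\item[(ii)] If $p=2$, then $\eps_n(\kappa)=\eps_n^*$ if and only if $\kappa\ge2s/(2\beta+d)$.
\item[(iii)] If $p<2$ and $p\beta'\ge2s+(2-p)(2s+d)/4$, then $\eps_n(\kappa)=\eps_n^*$ if and only if $\kappa\ge(2s+d)/(2\beta+d)$.
\end{itemize}
\end{corollary}

\begin{proof}
After multiplication by $N^{2\sigma}$, the first entry of the minimum in \eqref{eq:frontier} increases in $N$ and the third decreases.

(i) For $\kappa=0$ the three entries are $\lambda_N^2$ times $\sqrt N$, $(\rho_N/\lambda_N)^p$ and $(\rho_N/\lambda_N)^2$. Each is a multiple of a power of $N$, so the maximum is attained where $\rho_N=\lambda_NN^{1/(2p)}$ or where $\rho_N=\lambda_N$. These points are $n^{d/(2\bar\beta+s+d)}$ and $n^{d/(2\beta'+s+d/2)}$, and they give the two values.

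(ii) The maximum is attained where $Q_N=\rho_N^2$. This point is $N_*$ if $Q_{N_*}=N_*$, that is, if $N_*^{2\sigma}\le n^\kappa$. Otherwise it is smaller than $N_*$, and the maximum is larger.

(iii) The assumption makes $N^{2\sigma}\rho_N^p\lambda_N^{2-p}$ and $N^{2\sigma}\rho_N^p$ nonincreasing. In particular $n(\eps_n^*)^2=N_*^{1+2\sigma}$. The condition on $\kappa$ says that $\lambda_{N_*}=1$, and then the maximum in \eqref{eq:frontier} is attained at $N_*$ and has this value. If instead $\lambda_{N_*}>1$, all three entries exceed $N_*$ for $N$ slightly larger than $N_*$.
\end{proof}

\begin{remark}[The case $p=1$, $s=0$]
Let $\beta\ge3d/4$. Then $Q_N=N$, and the maximum in \eqref{eq:frontier} is attained where $N=\rho_N\lambda_N$. Hence
\[
\eps_n(\kappa)=n^{-(4\beta-d+\kappa d)/(8\beta+2d)},\qquad 0\le\kappa\le d/(2\beta+d),
\]
which includes \eqref{eq:example}. At $\kappa=0$ this is the minimax rate for smoothness $\beta-d/4$. Gaussian priors are limited to the linear rate, which corresponds to smoothness $\beta-d/2$ \cite{AW24}.
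\end{remark}

\subsection{Applications to derivative estimation}

For integer $s$ and a sufficiently regular basis, $\Rc_n$ is equivalent to the joint $L^2$-risk of the plug-in posteriors of $f$ and of its derivatives up to order $s$. Over Sobolev balls ($p=2$), Corollary \ref{cor} shows that the best adaptive rate with polylogarithmic relaxation time is
\[
n^{-(\beta-s)/(2\beta+s+d)}.
\]
This is minimax only when $s=0$. Adaptive minimax estimation of derivatives requires relaxation time $n^{2s/(2\beta+d)-o(1)}$.

The cost is much larger if one asks for the usual exponential form of contraction in $H^s$ itself.

\begin{proposition}\label{prop:super}
Let $s>0$, let $(\beta,p)$ be admissible, and suppose that {\rm(A2)} holds with the $H^s$-norm in place of the $L^2$-norm. If the priors are $\kappa$-stable on $\Bc$ for some finite $\kappa$, then
\[
\Rc_n(\Bc)\ge n^{-(\beta-s)/(2\beta+2s+d)-o(1)}.
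\]
In particular, such priors cannot be minimax over a Sobolev ball with polynomial relaxation time.
\end{proposition}

\subsection{Known smoothness and Lipschitz posteriors}

We now drop (A1) and (A2), and let the prior depend on $(\beta,p)$. Put
\[
\eps_n^{\rm P}(\kappa)=\eps_n^*\vee n^{-(3+\kappa)(\beta'-s)/(6\beta'+d)},\qquad
\eps_n^{\rm W}(\kappa)=\eps_n^*\vee n^{-(4+2\kappa)(\beta'-s)/(8\beta'+d)}.
\]

\begin{theorem}\label{thm:known}
Let $(\beta,p)$ be admissible and $\kappa\ge0$.
\begin{itemize}
\item[(a)] Every sequence of priors that is $\kappa$-stable on $\Bc$ has $\Rc_n(\Bc)\ge n^{-o(1)}\eps_n^{\rm P}(\kappa)$. Every $\kappa$-Lipschitz sequence has $\Rc_n(\Bc)\ge n^{-o(1)}\eps_n^{\rm W}(\kappa)$.
\item[(b)] There are product priors with $\Tc_n\lesssim n^\kappa$ for all data and $\Rc_n(\Bc)\lesssim(\log n)^9\eps_n^{\rm P}(\kappa)$. There are product priors with $K_n\lesssim n^\kappa$ and $\Rc_n(\Bc)\lesssim(\log n)^9\eps_n^{\rm W}(\kappa)$.
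\end{itemize}
\end{theorem}

The two parts are proved in Sections \ref{sec:lower} and \ref{sec:upper}. For $p=1$ and $\kappa=0$, comparing exponents gives the thresholds $\beta\ge3d/4+5s/2$ and $\beta\ge2d/3+7s/3$. For every $\beta>d/2$, both fail when $s$ is close to $\beta-d/2$. No uniformly Lipschitz posterior is therefore minimax over $B_1^\beta$ on the whole range $0\le s<\beta-d/2$.

\section{Discussion}\label{sec:disc}

\subsection{Adaptation}

The results identify exponents and leave the logarithmic factors open. For $s>0$ the rate \eqref{eq:frontier} is specific to the quadratic risk, as Proposition \ref{prop:super} shows. Conditions (A1) and (A2) describe adaptation to arbitrarily high smoothness. We have not determined the exact trade-off for a bounded range of smoothness, nor the adaptive rate under a Lipschitz constraint alone.

\subsection{Beyond Langevin dynamics and the white noise model}

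Our lower bounds concern the spectral gap in the Fisher metric. They are not lower bounds on the cost of sampling by arbitrary algorithms: a product posterior, for instance, can be sampled one coordinate at a time. They do limit every analysis that passes through a global Poincar\'e inequality in this metric. Likewise, the upper bounds do not address the step size of discretised dynamics.

The lower bounds use the model mainly through \eqref{eq:tilt}. That identity has an analogue in the exponential families of \cite{DFG26}, which are a natural setting for extensions.

\section{Proofs}\label{sec:proofs}

\subsection{Lower bounds}\label{sec:lower}

We begin with a standard bottleneck argument; see \cite{BGJ20,BMNW23} for its use with particular Gibbs measures and posteriors. Here the bottleneck will be deduced from the risk at $f_0=0$, where the posterior is $\mu_Z$. Fix a smooth even function $\chi:\R\to[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$, with $|\chi'|\le3$.

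\begin{lemma}\label{lem:trap}
Let $\mu$ and $\nu\propto e^{\langle\xi,\theta\rangle}\mu$ be probability measures with $\CP(\nu)\le L$. Suppose that a test function $0\le\phi\le1$ vanishes where $|\langle\xi,\theta\rangle|>1$, and that $\mu(\phi=1)\ge1/2$ and $\mu(|\nabla\phi|^2)\le1/(30L)$. Then $\nu(|\langle\xi,\theta\rangle|\le1)\ge1/2$.
\end{lemma}

\begin{proof}
Otherwise $\nu(\phi>0)\le1/2$, and Cauchy--Schwarz gives $\nu(\phi^2)\le2\Var_\nu\phi\le2L\nu(|\nabla\phi|^2)$. Both integrands vanish off $\{\phi>0\}$, and on this set $d\nu/d\mu$ varies by a factor of at most $e^2$. Hence $1/2\le\mu(\phi^2)\le2e^2/30$, which is false.
\end{proof}

\begin{lemma}[One coefficient]\label{lem:one}
Let $A,L,K\ge1$, and let $\nu_y\propto e^{y\theta_i}\mu$ be probability measures. Then $\nu_A(|\theta_i|\le1/A)\ge1/2$ in each of the following cases:
\begin{itemize}
\item[(i)] $\CP(\nu_A)\le L$ and $LA^4\mu(\theta_i^2)\le10^{-4}$;
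\item[(ii)] $y\mapsto\nu_y$ has Lipschitz constant at most $K$ in $\Wc_2$, and $K^2A^6\mu(\theta_i^2)\le10^{-4}$.
\end{itemize}
The same holds with $\nu_{-A}$ in place of $\nu_A$.
\end{lemma}

\begin{proof}
Take $\phi=\chi(A\theta_i)$. By Markov's inequality, $\mu(|A\theta_i|>1/2)\le4A^2\mu(\theta_i^2)\le1/4$ and $\mu(|\nabla\phi|^2)\le36A^4\mu(\theta_i^2)$. Case (i) follows from Lemma \ref{lem:trap}.

In case (ii), for $0\le y\le A$ we have $d\nu_y/d\mu\le4e^2/3\le10$ on $\{|A\theta_i|\le1\}$. Taylor's formula along a coupling gives
\[
|\nu_{y'}(\phi)-\nu_y(\phi)|\le\nu_y(|\nabla\phi|^2)^{1/2}K|y'-y|+O(|y'-y|^2).
\]
Therefore $|\nu_A(\phi)-\mu(\phi)|\le KA\{360A^4\mu(\theta_i^2)\}^{1/2}\le1/4$. Since $\mu(\phi)\ge3/4$, we get $\nu_A(\phi)\ge1/2$.
\end{proof}

\begin{lemma}[Many coefficients]\label{lem:many}
Let the priors be $\kappa$-stable on $\Bc$, fix $\gamma>0$, and put $L=n^{\kappa+\gamma}$. Let $I=I_N$, a set $J\subset I$ with at least $N/2$ elements, an integer $1\le k\le N/2$, and numbers $a,t,r>0$ depend on $n$. Assume that
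\[
ka^2\ge2,\qquad k^{1/p}a\le2^{-\beta'/d}\rho_N,\qquad at+ka^2r^2/N\lesssim n^{-\gamma}.
\]
Assume also that $\mu_Z(\max_{i\in J}|\theta_i|>t)$ is negligible, and that $(1+Lr^{-2})\mu_Z(|\theta_I|>r/2)\to0$ in probability. Then $n\Rc_n(\Bc)^2\gtrsim N^{2\sigma}ka^2$.
\end{lemma}

\begin{proof}
Choose $k$ disjoint subsets of $J$, each of size at least $N/(4k)$. In each, place the value $\pm a$ at one position, with uniformly random sign and position. All choices are independent of each other and of $Z$. The resulting vector $\xi$ lies in $\sqrt n\Bc$, and $|\xi|^2=ka^2\le n$.

Fix $\theta$ with $\max_J|\theta_i|\le t$ and $|\theta_I|\le r$. Then $\langle\xi,\theta\rangle$ is a sum of independent centred variables bounded by $at$, with total variance at most $4ka^2r^2/N$. By Bernstein's inequality, $|\langle\xi,\theta\rangle|>1/2$ has probability at most $2e^{-cn^\gamma}$. Let
\[
S=\{\theta:|\langle\xi,\theta\rangle|>1/2,\ |\theta_I|\le r\},\qquad S'=\{\theta:|\theta_I|>r/2\}.
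\]
By Fubini's theorem and the assumption on $\max_J|\theta_i|$, the mass $\mu_Z(S)$ is negligible under the joint law of $(Z,\xi)$.

The test function $\phi=\chi(\langle\xi,\theta\rangle)\chi(|\theta_I|/r)$ equals one outside $S\cup S'$, and
\[
|\nabla\phi|^2\le18n\mathbf 1_S+18r^{-2}\mathbf 1_{S'}.
\]
With probability tending to one, Lemma \ref{lem:trap} therefore applies to $\mu_Z$ and $\mu_{Z+\xi}$. Then $\mu_{Z+\xi}$ gives mass at least $1/2$ to $\{|\langle\xi,\theta\rangle|\le1\}$. On this set $|\theta_I-\xi|\ge|\xi|-1/|\xi|\ge|\xi|/2$. Averaging over $\xi$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Step 1: the least favourable block.} Let $N\ge2$ be a power of two at which the maximum in \eqref{eq:frontier} is attained up to a constant, and let $I=I_N$. Put
\[
\bar a=\lambda_N\wedge\rho_N,\qquad k_0=(Q_N/\bar a^2)\wedge(\rho_N/\bar a)^p,\qquad k=1\vee\lfloor k_0/2\rfloor .
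\]
Then $1\le k_0\le N$, $k\le N/2$ and $N^{2\sigma}k\bar a^2\asymp n\eps_n(\kappa)^2$. Fix $\gamma>0$ and set $a=n^{-4\gamma}\bar a$. As $\gamma$ is arbitrary, it suffices to show that $n\Rc_n(\Bc)^2\gtrsim N^{2\sigma}ka^2$.

Suppose first that $a\le2$. Draw the truth uniformly from $\{-a,a\}^k$ on $k$ coordinates of $I$. For large $n$ these vectors lie in $\sqrt n\Bc$. Any decision about one of the signs errs with probability at least $P(Z_1>2)$. Hence every estimator, including a draw from the posterior, has mean squared error at least $cka^2$, as required. With $\lambda_N$ and $Q_N$ replaced by $1$ and $N$, the same argument and \eqref{eq:minimax} give
\begin{equation}\label{eq:trivial}
\Rc_n(\Bc)\ge n^{-o(1)}\eps_n^*\qquad\text{for all priors.}
\end{equation}

From now on $a>2$. Then $\lambda_N^4=N^{1+2\sigma}n^{-\kappa}$. Also $\rho_N>1$, so $N$ is at most a power of $n$.

\emph{Step 2: stability forces light tails.} Put $L=n^{\kappa+\gamma}$ and $A=n^{-\gamma}\bar a$. By (A1), for large $n$,
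\[
E\mu_Z(|\theta_I|^2)\le V:=n^\gamma N^{-2\sigma}.
\]
The set $J=\{i\in I:E\mu_Z(\theta_i^2)\le2V/N\}$ has at least $N/2$ elements. We have $LA^4V/N\le n^{-2\gamma}$, and the multiples $\pm Ae_i$ of the coordinate vectors lie in $\sqrt n\Bc$. By Markov's inequality and stability, Lemma \ref{lem:one}(i) applies with both signs on an event $\Omega_i$ whose probability tends to one uniformly in $i\in J$. On this event,
\[
\frac12\le\mu_{Z\pm Ae_i}(|\theta_i|\le1/A)\le\frac e{\mu_Z(e^{\pm A\theta_i})}.
\]
With $R=n^\gamma$ and $t=9R^2/A$, it follows that
\begin{equation}\label{eq:light}
\mu_Z(|\theta_i|>t)\le11e^{-9R^2}\qquad\text{on }\Omega_i .
\end{equation}

\emph{Step 3: all coordinates at once.} The events $\Omega_i$ need not be likely enough for a union bound, so we pass through the prior. Write $\Pi$ for the prior of $\theta$, and let $U=\{|\theta|\le R\}$ and $U_i=U\cap\{|\theta_i|>t\}$. By (A2), $\Pi(U)>0$ for large $n$. For $S\subset U$ with $\Pi(S)>0$, consider
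\[
Y_S=\frac1{\Pi(S)}\int_Se^{\langle Z,\theta\rangle-|\theta|^2/2}\,\Pi(d\theta).
\]
We have $EY_S=1$. By Jensen's inequality, as in the usual evidence lower bound \cite[Section 7.3]{GN16}, $\log Y_S+R^2/2$ is at least a centred normal variable of variance at most $R^2$. Hence $P(|\log Y_S|>2R^2)\le2e^{-R^2}$. So there is an event $\Omega$, of probability at least $1-2(N+1)e^{-R^2}$, on which
\[
e^{-4R^2}\frac{\Pi(U_i)}{\Pi(U)}\le\frac{\mu_Z(U_i)}{\mu_Z(U)}\le e^{4R^2}\frac{\Pi(U_i)}{\Pi(U)}\qquad\text{for all }i\in J.
\]
For each $i\in J$, the event $\Omega\cap\Omega_i\cap\{\mu_Z(U)\ge1/2\}$ has positive probability. By \eqref{eq:light}, the deterministic ratio $\Pi(U_i)/\Pi(U)$ is therefore at most $22e^{-5R^2}$. Consequently, on $\Omega$,
\[
\mu_Z\big(\max_{i\in J}|\theta_i|>t\big)\le\mu_Z(U^c)+22Ne^{-R^2}.
\]
This is negligible by (A2).

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:many} with $r=2R\sqrt{N/Q_N}$. We have $at=9n^{-\gamma}$ and $ka^2r^2/N\le4n^{-6\gamma}$, so only the last assumption remains. If $Q_N=N$, then $r/2=R$ and it follows from (A2). Otherwise $r^2=4n^{2\gamma+\kappa/2}N^{-\sigma}$, and
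\[
(1+Lr^{-2})E\mu_Z(|\theta_I|>r/2)\le\frac{4V}{r^2}+\frac{4LV}{r^4}\le2n^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:super}]
For small $\gamma>0$, apply Lemma \ref{lem:many} with
\[
N\asymp n^{d/(2\beta+2s+d)},\quad J=I_N,\quad k=N/2,\quad a=n^{-2\gamma}N^\sigma,\quad t=r/2=n^\gamma N^{-\sigma}.
\]
Here $k^{1/p}a\asymp n^{-2\gamma}\rho_N$, and $\mu_Z(|\theta_{I_N}|>t)$ is negligible by assumption. The lemma gives $\Rc_n(\Bc)\gtrsim n^{-2\gamma}N^{-(\beta-s)/d}$.
\end{proof}

For Theorem \ref{thm:known}, let $(q,\Lambda)=(4,n^\kappa)$ in the stable case and $(q,\Lambda)=(6,n^{2\kappa})$ in the Lipschitz case. Define $N_1\ge1$ by $\rho_{N_1}^{q+2}=N_1/\Lambda$. Solving for $N_1$ shows that $n$ times the square of the claimed rate is
\begin{equation}\label{eq:Gamma}
\Gamma=n(\eps_n^*)^2\vee N_1^{2\sigma}\rho_{N_1}^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:known}(a)]
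By \eqref{eq:trivial}, only the second term in \eqref{eq:Gamma} needs attention. If $\rho_{N_1}\le1$, it is at most the first, by \eqref{eq:minimax}. Otherwise $\rho_{N_1}$ is a positive power of $n$. Take a power of two $N\in[N_1,2N_1)$ and $A=n^{-\gamma}\rho_N$, with $\gamma>0$ so small that $A\to\infty$.

If $E\mu_Z(|\theta_{I_N}|^2)\ge A^2$, then $n\Rc_n(0)^2\ge N^{2\sigma}A^2$. If not, some $i\in I_N$ has
\[
n^\gamma\Lambda A^qE\mu_Z(\theta_i^2)\le n^\gamma\Lambda A^{q+2}/N\to0 .
\]
By Lemma \ref{lem:one}, $\mu_{Z+Ae_i}(|\theta_i|\le1/A)\ge1/2$ with probability tending to one. Since $Ae_i\in\sqrt n\Bc$, in both cases $n\Rc_n(\Bc)^2\gtrsim N^{2\sigma}A^2$. Finally let $\gamma\downarrow0$.
\end{proof}

\subsection{The univariate posteriors}

In this subsection and the next, implicit constants are universal and $M$ exceeds a universal constant.

We use a weighted Hardy inequality of the kind studied in \cite{M72}. Let $h$ be positive and integrable on an interval containing $t_*$. Define the tail ratio $\rr_h(t)$ as $h(t)^{-1}\int_{z>t}h(z)\,dz$ for $t>t_*$, and as $h(t)^{-1}\int_{z<t}h(z)\,dz$ for $t\le t_*$. Then
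\begin{equation}\label{eq:hardy}
\int(\Phi-\Phi(t_*))^2h\le4\int\Phi'^2\,\rr_h^2\,h .
\end{equation}
Indeed, by Fubini's theorem the left side is at most $2\int|\Phi-\Phi(t_*)||\Phi'|\rr_hh$. For bounded $\Phi$, Cauchy--Schwarz gives the claim, and truncation gives the general case.

\begin{lemma}\label{lem:uni}
For $u\in[1/M,1]$ and $x\in\R$, let $\eta\sim\pi_{u,x}\propto e^{-u(x-\eta)^2/2}\pi(d\eta)$, with $\pi$ as in \eqref{eq:pi}. Then:
\begin{itemize}
\item[(i)] $\CP(\pi_{u,x})\lesssim L/u$;
\item[(ii)] $\Var\big((x-\eta)^2\big)\le4u^{-1}E(x-\eta)^2+1$;
\item[(iii)] $u^2E(x-\eta)^2\lesssim1+(u^2x^2\wedge\lambda^2)$;
\item[(iv)] if $|x|\le1/b$, then $P(\eta\ne0)\lesssim b^2/L$, $E\eta^2\lesssim b^4/L$, and $P(|\eta|>b+z)\le e^{-\lambda z/2}$ for $z\ge0$;
\item[(v)] $\Wc_2(\pi_{1,x},\pi_{1,x'})\lesssim(1+b\sqrt L)|x-x'|$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, assume $y=ux\ge0$. Then $\pi_{u,x}\propto\delta_0+g(\eta)d\eta$, where
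\[
g(\eta)=\frac bL\exp\big(y\eta-u\eta^2/2-\lambda(|\eta|-b)_+\big).
\]
Write $G=\int g$, $\nu=g/G$ and $w=G/(1+G)$, so that $\pi_{u,x}=(1-w)\delta_0+w\nu$. Note that $M^{-1}\le\lambda^{-1}\le b\le100/m$.

The mode $\eta_*$ of $g$ lies in $[0,x]$ and satisfies $u(x-\eta_*)\le y\wedge\lambda$. Strong log-concavity gives $\CP(\nu)\le1/u$ and, with $t_*=\eta_*$, $\rr_g\le\int_0^\infty e^{-uz^2/2}dz$. By \eqref{eq:hardy},
\begin{equation}\label{eq:mode}
\nu\big((\phi-\phi(\eta_*))^2\big)\lesssim u^{-1}\nu(\phi'^2),\qquad \nu\big((\eta-\eta_*)^2\big)\lesssim u^{-1}.
\end{equation}

We distinguish two regimes. If $y\le\lambda/2$, then $\log g$ decreases in $|\eta|$ at rate at least $\lambda/2$ outside $[-b,b]$. Hence
\begin{equation}\label{eq:I}
\eta_*\le b,\qquad \nu(|\eta|>b+z)\le e^{-\lambda z/2},\qquad \nu(\eta^4)\lesssim b^4 .
\end{equation}
If $y>\lambda/2$, then $z=yb\ge50m$ and $1/u\le x\le M^2z$. Integrating over $[b/2,b]$ gives $G\ge b^2e^{z/2}/(4L)$, and $g(b)\ge be^z/(2L)$. Hence
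\begin{equation}\label{eq:II}
L(1-w)x^4\le4M^{12}z^4e^{-z/2}\le M^{-1},\qquad x/g(b)\le2M^4ze^{-z}\le1 .
\end{equation}

(i) The function $g$ increases on $[0,\eta_*]$. So in both regimes $\int_0^{\eta_*}1/g\le b/g(0)+1=L+1$. By Cauchy--Schwarz,
\[
(1-w)(\phi(0)-\phi(\eta_*))^2\le\frac{L+1}{1+G}\int\phi'^2g=(L+1)\,w\,\nu(\phi'^2).
\]
Together with \eqref{eq:mode}, this bounds $E(\phi-\phi(\eta_*))^2$, and hence $\Var\phi$, by a multiple of $(L+1/u)E\phi'^2$.

(ii) Let $\psi=(x-\eta)^2$. In the first regime, since $b$ is small,
\[
\Var\psi\le E(\psi-x^2)^2\le8x^2E\eta^2+2E\eta^4\le2x^2+2E\eta^4\le4E\psi+1 .
\]
In the second regime, $\Var\psi=w\Var_\nu\psi+w(1-w)(x^2-\nu(\psi))^2$. The first term is at most $4u^{-1}w\nu(\psi)\le4u^{-1}E\psi$. By \eqref{eq:mode} we have $\nu(\psi)\lesssim x^2$, so the second term is at most one by \eqref{eq:II}.

(iii) By \eqref{eq:mode}, $u^2\nu(\psi)\lesssim(y\wedge\lambda)^2+1$. The atom contributes $(1-w)y^2$. This is at most $(y\wedge\lambda)^2$ in the first regime and at most one in the second.

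(iv) Here $y\le1/b\le\lambda/2$ and $G\le(eb/L)(2b+4/\lambda)\lesssim b^2/L$. Now use \eqref{eq:I}.

(v) Let $u=1$. We claim that
\[
|\Cov(\phi,\eta)|\lesssim(1+b\sqrt L)(E\phi'^2)^{1/2}.
\]
In the first regime this follows from (i) and \eqref{eq:I}. In the second,
\[
\Cov(\phi,\eta)=w\Cov_\nu(\phi,\eta)+w(1-w)(\nu(\phi)-\phi(0))\nu(\eta).
\]
In absolute value the first term is at most $(E\phi'^2)^{1/2}$. The second is at most a multiple of $x\{(1-w)\Var\phi\}^{1/2}$, so (i) and \eqref{eq:II} prove the claim.

Since $\partial_x\pi_{1,x}(\phi)=\Cov(\phi,\eta)$, the curve $x\mapsto\pi_{1,x}$ solves the continuity equation. Its velocity at $z\ne0$ is $E[(\eta-E\eta)\mathbf 1_{\eta>z}]/(w\nu(z))$, and it is zero at the atom. By the claim and duality, this velocity has $L^2(\pi_{1,x})$-norm at most a multiple of $1+b\sqrt L$. That norm bounds the $\Wc_2$-speed of the curve \cite[Theorem 8.3.1]{AGS08}. This last step is the method of \cite{DM23}.
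\end{proof}

\subsection{The hierarchical posterior}

Let $\mu_x$ now denote the posterior on $\R^N$ under the block prior. Recall that $N\vee m^4\le Q\le M^3$, so that $F\le5Qm$ on $[0,\bar\tau]$. Put $u=u(\tau)=(1+\tau^2)^{-1}$. Given $\tau$ and $x$, the vector $\eta$ has law $P_\tau=\bigotimes_i\pi_{u,x_i}$, and $\theta$ is distributed as
\begin{equation}\label{eq:rep}
\theta_\tau=u\eta+(1-u)x+\tau\sqrt u\,\zeta,
\end{equation}
with $\zeta$ an independent standard Gaussian vector. We write $E_\tau$ for this conditional expectation and set $D(\tau)=u^2E_\tau|x-\eta|^2$. By Lemma \ref{lem:uni}(iii),
\begin{equation}\label{eq:D}
D(\tau)\lesssim N+\sum_i(u^2x_i^2\wedge\lambda^2)\lesssim M^3 .
\end{equation}
The marginal likelihood of $\tau$ is proportional to $u^{N/2}\int e^{-u|x-\eta|^2/2}\pi^{\otimes N}(d\eta)$, and $u'=-2\tau u^2$. By \eqref{eq:hyper}, the posterior of $\tau$ is therefore proportional to $\delta_0+h(\tau)d\tau$, where
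\begin{equation}\label{eq:h}
h(0)=\frac N{L\sqrt Q},\qquad(\log h)'(\tau)=\tau\big(D(\tau)-F(\tau)\big).
\end{equation}
We write $G=\int_0^{\bar\tau}h$. The key fact is that $h$ is unimodal for every $x$. It depends on the exact constant $4$ in Lemma \ref{lem:uni}(ii).

\begin{lemma}\label{lem:hyper}
The function $D/u^2$ is nondecreasing, and $D\le D(0)+N$. The function $h$ increases up to a point $\tau_*\in(0,\bar\tau]$ and decreases afterwards. With $t_*=\tau_*$,
\[
\rr_h^2\lesssim1/Q,\qquad \rr_h^2D\lesssim m,\qquad h(\tau)\gtrsim h(0)e^{Q\tau^2/8}\quad\text{for }\tau\le\tau_* .
\]
\end{lemma}

\begin{proof}
By independence and Lemma \ref{lem:uni}(ii),
\begin{equation}\label{eq:v}
v(\tau):=\Var_\tau|x-\eta|^2\le4D/u^3+N .
\end{equation}
Differentiation gives $(D/u^2)'=\tau u^2v\ge0$. Hence
\[
D'=-4\tau uD+\tau u^4v\le N\tau u^4\le F'/2 .
\]
This proves the first two sentences, since $D-F$ is strictly decreasing. It also shows that, whenever $\tau$ lies between $\tau_*$ and $t\ne\tau$,
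\begin{equation}\label{eq:slope}
|D(t)-F(t)|\ge|D(\tau)-F(\tau)|+\tfrac12|F(t)-F(\tau)| .
\end{equation}

Put $y=\sqrt Qt$ and $z=\sqrt Q\tau$. If $y\ge1$ and $|y-z|\ge1$, then
\[
y\,\Big|\log\frac{1+y^2}{1+z^2}\Big|\ge\frac{y|y^2-z^2|}{1+(y\vee z)^2}\ge\frac25,
\]
so $|(\log h)'(t)|\ge\sqrt Q/5$. On the side of $\tau$ away from $\tau_*$, the excluded values of $t$ have total length at most $2/\sqrt Q$. Thus $h(t)\le h(\tau)e^{-(\sqrt Q|t-\tau|-2)/5}$ there, and $\rr_h\lesssim Q^{-1/2}$.

If $D(\tau)\le2F(\tau)$, this gives $\rr_h^2D\lesssim m$. Otherwise $\tau\le\tau_*$, and $D-F\ge D(\tau)/2$ on $[0,\tau]$. Then
\[
\rr_h(\tau)\le\int_0^\tau e^{-D(\tau)(\tau-t)^2/4}dt\lesssim D(\tau)^{-1/2}.
\]
Finally, for $\tau\le\tau_*$, \eqref{eq:slope} gives
\[
\log\frac{h(\tau)}{h(0)}\ge\frac12\int_0^\tau t\big(F(\tau)-F(t)\big)dt=\frac14\big(Q\tau^2-\log(1+Q\tau^2)\big),
\]
which implies the last claim.
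\end{proof}

The next proof splits the variance of a mixture into the variances of its components and a difference of means, as in \cite{CM10,MS14}.

\begin{lemma}\label{lem:poincare}
For every $x\in\R^N$, $\CP(\mu_x)\lesssim Lm^3$.
\end{lemma}

\begin{proof}
Write $\mu_x=(1-w)\mu^0+w\mu^1$, where $w=G/(1+G)$ and $\mu^0,\mu^1$ are the posteriors given $\tau=0$ and $\tau>0$. For a test function $\phi$,
\begin{equation}\label{eq:mix}
\Var_{\mu_x}\phi=(1-w)\Var_{\mu^0}\phi+w\Var_{\mu^1}\phi+w(1-w)\big(\mu^0(\phi)-\mu^1(\phi)\big)^2 .
\end{equation}
Let $\Phi(\tau)=E_\tau\phi(\theta_\tau)$ and $\Ec(\tau)=E_\tau|\nabla\phi(\theta_\tau)|^2$.

\emph{Step 1: the components.} By \eqref{eq:rep}, Lemma \ref{lem:uni}(i) and tensorisation, $\Var_\tau\phi(\theta_\tau)\lesssim L\Ec(\tau)$. In particular $\CP(\mu^0)\lesssim L$.

For fixed $(\eta,\zeta)$, the derivative of $\theta_\tau$ is $\dot\theta_\tau=2\tau u^2(x-\eta)+u^{3/2}\zeta$. The score of the family $P_\tau$ is $\tau u^2$ times the centred variable $|x-\eta|^2$. By \eqref{eq:v}, the velocity and the Fisher information $\mathcal I$ satisfy
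\begin{equation}\label{eq:speed}
E_\tau|\dot\theta_\tau|^2\le4\tau^2u^2D+N,\qquad \mathcal I(\tau)=\tau^2u^4v\le\tau^2u(4D+N).
\end{equation}
Differentiating $\Phi$ and using $\tau^2u\le1$, we get
\[
\Phi'^2\le2\Ec\,E_\tau|\dot\theta_\tau|^2+2\mathcal I\Var_\tau\phi(\theta_\tau)\lesssim L(D+N)\Ec .
\]
The law of total variance, \eqref{eq:hardy} and Lemma \ref{lem:hyper} now give $\CP(\mu^1)\lesssim Lm$.

\emph{Step 2: a short interval next to the atom.} Define $\tau_1$ by $\int_0^{\tau_1}h=G_1:=(G/2)\wedge1$. We show that
\begin{equation}\label{eq:tau1}
Q\tau_1^2\lesssim m,\qquad D(0)\tau_1^2\lesssim m^2,\qquad h\gtrsim h(0)\ \text{ on }[0,\tau_1].
\end{equation}

Beyond $\tau_*$, the logarithm of $\int_\tau^{\bar\tau}h$ decreases at rate $1/\rr_h\gtrsim\sqrt Q$. Since $\int_{\tau_1}^{\bar\tau}h\ge G/2$, we have $\tau_1\le\tau_*+c_1Q^{-1/2}$ for a constant $c_1\ge1$. If $\tau_1\ge2c_1Q^{-1/2}$, then $\tau_1/2\le\tau_*$, and
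\[
1\ge\int_{\tau_1/4}^{\tau_1/2}h\gtrsim h(0)Q^{-1/2}e^{Q\tau_1^2/128}\ge M^{-4}e^{Q\tau_1^2/128}.
\]
This proves the first bound, and in particular $\tau_1\le1$.

On $[0,\tau_1]$ we thus have $D\ge u^2D(0)\ge D(0)/4$ and $\int_0^\tau tF(t)\,dt\lesssim m^2$. By \eqref{eq:h},
\[
1\ge\int_{\tau_1/2}^{\tau_1}h\ge\tfrac12\tau_1h(0)\exp\big(D(0)\tau_1^2/32-c_2m^2\big).
\]
If $D(0)\tau_1^2\ge1$, then $\tau_1h(0)\gtrsim M^{-4}$ by \eqref{eq:D}. The second bound follows.

By unimodality, the third bound needs checking only at $\tau_1$, and only if $\tau_1>\tau_*$. In that case $h(\tau_1)\ge G/(2\rr_h(\tau_1))\gtrsim G\sqrt Q$. Moreover $G\gtrsim h(0)Q^{-1/2}$, because $h\gtrsim h(0)$ on $[0,Q^{-1/2}]$ by \eqref{eq:h}.

\emph{Step 3: the difference of means.} By \eqref{eq:speed} and \eqref{eq:tau1},
\[
\|P_0-P_{\tau_1}\|_{\rm TV}\le\int_0^{\tau_1}\mathcal I^{1/2}\lesssim\tau_1^2\sqrt{D(0)+N}\lesssim m^{3/2}Q^{-1/2}\le m^{-1/2}.
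\]
For large $M$ this distance is at most $1/2$. Let $\widetilde P$ be the measure $P_0\wedge P_{\tau_1}$, normalised to have mass one. The log-density of $P_\tau$ with respect to $\pi^{\otimes N}$ is concave in $u$. Hence $\widetilde P\le2P_\tau$ for all $\tau\in[0,\tau_1]$.

Let $\Psi(\tau)$ be the mean of $\phi(\theta_\tau)$ when $\eta\sim\widetilde P$. The law of $\eta$ no longer depends on $\tau$, so on $[0,\tau_1]$ we have $\Psi'^2\le4\Ec\,E_\tau|\dot\theta_\tau|^2\lesssim Nm^2\Ec$. For $\bar\Psi=G_1^{-1}\int_0^{\tau_1}\Psi h$, \eqref{eq:tau1} gives
\[
(\bar\Psi-\Psi(0))^2\le\tau_1\int_0^{\tau_1}\Psi'^2\lesssim\frac{\tau_1Nm^2}{h(0)}\int\Ec h\lesssim Lm^3G\,\mu^1(|\nabla\phi|^2).
\]
The numbers $\Psi(0)$ and $\bar\Psi$ are means of $\phi$ under probability measures bounded by $2\mu^0$ and $(2G/G_1)\mu^1$, respectively. By Jensen's inequality,
\[
(\Psi(0)-\mu^0(\phi))^2\le2\Var_{\mu^0}\phi,\qquad(\bar\Psi-\mu^1(\phi))^2\le(2G/G_1)\Var_{\mu^1}\phi .
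\]
Since $(1-w)G=w\le2G_1$, the last term of \eqref{eq:mix} is at most a multiple of
\[
(1-w)\Var_{\mu^0}\phi+w\Var_{\mu^1}\phi+Lm^3w\,\mu^1(|\nabla\phi|^2).
\]
Step 1 completes the proof.
\end{proof}

\begin{lemma}\label{lem:risk}
Let $x=\xi+Z$ with $|\xi|\le M/2$, and put $\Delta=\sum_i(\xi_i^2\wedge\lambda^2)$. Then
\begin{equation}\label{eq:risk}
E\mu_x(|\theta-\xi|^2)\lesssim m^4\Big(\frac N{L\lambda^4}+Q\wedge\Delta\Big).
\end{equation}
For the product prior $\pi^{\otimes N}$, the same bound holds with $\Delta$ in place of $Q\wedge\Delta$. If $\xi=0$ and $N\le L\lambda^4$, then $\mu_x(|\theta|^2>m^7)\le e^{-cm^2}$ with probability at least $1-e^{-cm^2}$.
\end{lemma}

\begin{proof}
The event $\Omega=\{|Z|\le\sqrt N+m,\ \max_i|Z_i|\le m/200\}$ has probability at least $1-e^{-cm^2}$. By \eqref{eq:rep} and \eqref{eq:D},
\begin{equation}\label{eq:res}
E_\tau|\theta_\tau-x|^2\le D(\tau)+N\lesssim M^3 .
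\end{equation}
So $\Omega^c$ contributes at most $M^{-5}\le N/(L\lambda^4)$ to the risk. We now work on $\Omega$, where $|Z|^2\le4Q$, $|x|\le M$ and $|Z_i|\le1/(2b)$.

\emph{Case $\Delta>Q$.} Call $\tau$ bad if $D(\tau)\ge54Qm$. For $t\in[\tau,\tau+1]$ we have $u(t)\ge u(\tau)/3$. In particular, if $\tau\ge\bar\tau-1$ then $u\le3/M$, so $D\lesssim N$ by \eqref{eq:D}, and $\tau$ is not bad.

If $\tau$ is bad, the monotonicity of $D/u^2$ gives $D-F\ge Qm$ on $[\tau,\tau+1]$. Integrating $h$ over $[\tau+1/2,\tau+1]$ yields $h(\tau)\le2Ge^{-Qm/8}$. The posterior probability of the bad values, including the atom if it is bad, is thus at most
\[
2\big(\bar\tau+1/h(0)\big)e^{-Qm/8}\le M^{-3}.
\]
By \eqref{eq:res}, $\mu_x(|\theta-\xi|^2)\lesssim Qm$.

\emph{Case $\Delta\le Q$.} By \eqref{eq:D}, $D\lesssim N+\Delta+|Z|^2\lesssim Q$. The integral $\int_0^\tau tF(t)\,dt$ is a fixed superlinear function of $Q\tau^2$. So \eqref{eq:h} gives
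\begin{equation}\label{eq:htail}
h(\tau)\lesssim h(0)e^{-Q\tau^2}.
\end{equation}
Since $\theta_\tau-\xi=u(\eta-\xi)+(1-u)Z+\tau\sqrt u\zeta$,
\[
E_\tau|\theta_\tau-\xi|^2\le2u^2E_\tau|\eta-\xi|^2+8Q\tau^4+N\tau^2 .
\]
By \eqref{eq:htail}, the last two terms have posterior mean at most a multiple of $N^2/(LQ^2)\le N/(L\lambda^4)$.

We bound the first term one coordinate at a time. If $|\xi_i|\le1/(2b)$, Lemma \ref{lem:uni}(iv) gives $E_\tau(\eta_i-\xi_i)^2\lesssim\xi_i^2+b^4/L$. Otherwise Lemma \ref{lem:uni}(iii) gives $u^2E_\tau(\eta_i-\xi_i)^2\lesssim\lambda^2\lesssim m^2(\xi_i^2\wedge\lambda^2)$. Summing proves \eqref{eq:risk}. These coordinate bounds hold for any $\Delta$, and at $\tau=0$ they prove the claim for $\pi^{\otimes N}$.

\emph{Tails at $\xi=0$.} We use \eqref{eq:htail}, Gaussian concentration, Lemma \ref{lem:uni}(iv), and Chernoff's bound conditionally on $\tau$. Outside a set of posterior probability $e^{-cm^2}$, they give
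\[
\tau\le m/\sqrt Q,\quad|\zeta|\le2\sqrt Q,\quad\max_i|\eta_i|\le mb,\quad\#\{i:\eta_i\ne0\}\lesssim Nb^2/L+m^2 .
\]
There $|\eta|^2\lesssim m^6$, and $|\theta_\tau|\le|\eta|+\tau^2|Z|+\tau|\zeta|\lesssim m^3$.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

Now $M=n^{\log n}$ and $m=(\log n)^2$. There are $O(m)$ blocks with $N^{1+2\sigma}\le M$. For $f_0\in\Bc$, the other blocks contribute to $n\Rc_n(f_0)^2$ at most a multiple of $nM^{-2(\beta'-s)/(2s+d)}=o(1)$. The restriction $\xi$ of $\sqrt nf_0$ to $I_N$ satisfies $|\xi|\le\sqrt n\le M/2$ and, for every $\lambda>0$,
\begin{equation}\label{eq:bias}
\sum_i(\xi_i^2\wedge\lambda^2)\le\min\{N\lambda^2,\ \rho_N^p\lambda^{2-p},\ \rho_N^2\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The posterior is a product over blocks, so Lemma \ref{lem:poincare} gives $\Tc_n\lesssim n^\kappa m^3$. In block $I_N$ we have $N/(L\lambda^4)\le N^{-2\sigma}$ and $Q\le m^4Q_N$. Multiply \eqref{eq:risk} by $(2N)^{2\sigma}$, use \eqref{eq:bias}, and sum over the blocks. This gives
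\[
n\Rc_n(0)^2\lesssim m^5,\qquad n\Rc_n(\Bc)^2\lesssim m^9\big(1+n\eps_n(\kappa)^2\big).
\]
The first bound is (A1). The second is the claimed rate, as $n\eps_n(\kappa)^2\ge1$. Condition (A2) follows from the last part of Lemma \ref{lem:risk} and a union bound over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}(b)]
With $q,\Lambda,\Gamma$ as in \eqref{eq:Gamma}, put
\[
\bar\lambda_N=1\vee\big(N^{1+2\sigma}/(\Lambda\Gamma)\big)^{1/q}.
\]
On each block with $N^{1+2\sigma}\le M$, use the prior $\pi^{\otimes N}$ with $\lambda=m^2\bar\lambda_N$ and $L=\Lambda\bar\lambda_N^{q-4}$. Set the other coefficients to zero. If $q=4$, Lemma \ref{lem:uni}(i) gives $\Tc_n\lesssim n^\kappa$. If $q=6$, then $b\sqrt L\le n^\kappa$, and Lemma \ref{lem:uni}(v) with a product coupling gives $K_n\lesssim n^\kappa$.

In both cases $N^{1+2\sigma}/(L\lambda^4)\le\Gamma$. By Lemma \ref{lem:risk} and \eqref{eq:bias}, it remains to show that
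\[
N^{2\sigma}\min\{N\bar\lambda_N^2,\ \rho_N^p\bar\lambda_N^{2-p},\ \rho_N^2\}\le\Gamma\qquad\text{for all }N\ge1 .
\]
Define $N_0$ by $N_0^{1+2\sigma}=\Lambda\Gamma$ and $N_2$ by $N_2^{2\sigma}\rho_{N_2}^2=\Gamma$. Then $N_0\ge N_*$ and $N_2\le N_1$. For $N\le N_0$ the inequality follows from \eqref{eq:minimax}. For $N\ge N_2$ it follows from the third entry of the minimum.

If $N_0<N_2$, then on $[N_0,N_2]$ the function $N^{2\sigma}\rho_N^p\bar\lambda_N^{2-p}$ is a multiple of a power of $N$. So it suffices to check the endpoints. At $N=N_2\le N_1$ we have $\bar\lambda_N^q=N/(\Lambda\rho_N^2)\le\rho_N^q$, so the value is at most $N^{2\sigma}\rho_N^2=\Gamma$. This also shows that $\rho_{N_0}\ge\rho_{N_2}\ge1$. At $N=N_0\ge N_*$ we therefore have $\bar\lambda_N=1$ and $\rho_N^p\le N\wedge\rho_N^2$, and \eqref{eq:minimax} applies again.
\end{proof}

\begin{remark}[Smooth priors]\label{rem:smooth}
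Replace each nonzero block $\theta$ of the prior by $\sqrt{1+\alpha}\,\theta+\sqrt\alpha\,\zeta'$, where $\alpha=M^{-2}$ and $\zeta'$ is an independent standard Gaussian vector. The block then has a smooth positive density. Its posterior is the law of
\[
(1+\alpha)^{-1/2}(\theta+\sqrt\alpha\,\zeta')+\frac{\alpha x}{1+\alpha},\qquad\theta\sim\mu_{x/\sqrt{1+\alpha}} .
\]
The bounds on the Poincar\'e and Lipschitz constants increase by at most one. The proof of Lemma \ref{lem:risk} uses only upper bounds on the noise, so it also applies to $Z/\sqrt{1+\alpha}$. The additional weighted risk is $O(N^{1+2\sigma}\alpha)=O(1/M)$ per block. The upper bounds therefore hold for these smooth priors as well.
\end{remark}

\end{document}
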